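\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\HR}{\mathfrak{R}}
\newcommand{\HS}{\mathfrak{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bj}{\mathbf{j}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
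\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Wishart tensors of odd order and the Breuer--Major theorem\\ with vanishing variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Wick-ordered Wishart tensor of odd order $p\geq3$ built on an $n\times d$ Gaussian matrix with row and column covariance functions $r$ and $s$. Its variance is proportional to $V_d=\sum_{k,l\leq d}s(k-l)^p$, which is $o(d)$ when $\sum_k s(k)^p=0$. We ask which limits can then occur, for fixed $n$ and after division by $\sqrt{V_d}$. Every subsequential limit is a polynomial in Gaussian variables. For $s\in\ell^q(\Z)$ with $1\leq q\leq p$ and $V_d\asymp d^\beta$ with $0<\beta<1$, we prove that its largest possible degree is $\lceil q(1-\beta)\rceil$ if $q(2-\beta)\leq p$, and $p$ otherwise. In particular, the central limit theorem is guaranteed exactly when $\beta\geq\max(1-1/q,\,2-p/q)$. For $s\in\ell^1(\Z)$ it holds if and only if $V_d\to\infty$. For $q\leq2$ we obtain a Wasserstein bound valid for all $n$ and $r$. We also give examples with $s\in\ell^p(\Z)$ whose limit is a non-Gaussian self-similar process of index $H<1/2$.
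\end{abstract}

\section{Introduction and main result}

Let $\HR$ and $\HS$ be real separable Hilbert spaces containing unit vectors $(\rho_j)_{j\geq1}$ and $(e_k)_{k\geq1}$ with
\[
\langle\rho_j,\rho_{j'}\rangle=r(j-j'),\qquad \langle e_k,e_{k'}\rangle=s(k-k'),
\]
for two covariance functions $r,s:\Z\to\R$. Take an isonormal Gaussian process $X$ over $\HH=\HR\otimes\HS$ and put $X_{jk}=X(\rho_j\otimes e_k)$. Then $\E[X_{jk}X_{j'k'}]=r(j-j')s(k-k')$. This is the model of \emph{overall correlation} of Nourdin and Pu \cite{NPu}.

Throughout, $p\geq3$ is an odd integer and $s\in\ell^p(\Z)$. Set
\begin{equation}\label{Vd}
V_d=\sum_{k,l=1}^ds(k-l)^p,
\end{equation}
which is positive by \eqref{spectral} below. We study the normalized Wishart $p$-tensor
\begin{equation}\label{Y}
\cY_{n,d}=(Y_{\bj})_{\bj\in\{1,\ldots,n\}^p},\qquad
Y_{\bj}=\frac1{\sqrt{V_d}}\sum_{k=1}^d{:}X_{j_1k}\cdots X_{j_pk}{:}\,,
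\end{equation}
where the colons denote the Wick product, that is, the projection on the $p$th Wiener chaos. For $n=1$ this is the Hermite variation $\cY_{1,d}=V_d^{-1/2}\sum_{k\leq d}H_p(X_{1k})$. The covariance of $\cY_{n,d}$ does not depend on $d$. We write $\cZ_n$ for the centered Gaussian tensor with this covariance.

The ratio $V_d/d$ tends to $\sum_ks(k)^p$. If this number is positive, then $\cY_{n,d}$ converges in law to $\cZ_n$ by the Breuer--Major theorem \cite{BM,Arc}. The quantitative bound of \cite[Theorem 4.1]{NPu} contains the factor $d/V_d$, and it is turned into a rate there only when the order is even or $s\geq0$. For odd $p$ this factor can be unbounded, because it may happen that
\begin{equation}\label{degenerate}
\sum_{k\in\Z}s(k)^p=0.
\end{equation}
Indeed, if $s$ has a bounded spectral density $g$ on $\T=\R/\Z$, the series equals $g^{*p}(0)$. It vanishes when no $p$ points of $\{g>0\}$ add up to zero, for instance when $p=3$ and $g=0$ outside $(1/3,2/3)$. Under \eqref{degenerate}, the Breuer--Major theorem says nothing about $\cY_{n,d}$. We ask whether $\cY_{n,d}$ is still asymptotically Gaussian in this case and, if not, how far from Gaussian it can be.

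By a \emph{limit law} we mean a limit in law of $\cY_{n,d}$ along a subsequence $d\to\infty$, with $n$ and $r$ fixed. Limit laws exist by tightness. By a theorem of Herry, Malicet and Poly \cite{HMP}, each of them is the law of a tensor whose entries are polynomials of degree at most $p$ in a Gaussian sequence. The largest of the degrees of these polynomials depends only on the law (see Section \ref{sec:prelim}), and we call it the \emph{degree} of the law. A limit law has degree one if and only if it is the law of $\cZ_n$.

For $1\leq q\leq p$ and $0\leq\beta<1$, define
\begin{equation}\label{m}
m(q,\beta)=\begin{cases}\lceil q(1-\beta)\rceil&\text{if }q(2-\beta)\leq p,\\ p&\text{if }q(2-\beta)>p.\end{cases}
\end{equation}
We write $a_d\asymp b_d$ when $a_d/b_d$ stays between two positive constants. Our answer is as follows.

\begin{theorem}\label{main}
Let $p\geq3$ be odd and $1\leq q\leq p$. Let $n\geq1$ and $r$ be arbitrary.
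\begin{itemize}
\item[(a)] Let $0\leq\beta<1$. If $s\in\ell^q(\Z)$, $V_d\to\infty$ and $\liminf d^{-\beta}V_d>0$, then every limit law has degree at most $m(q,\beta)$.
\item[(b)] For every $0<\beta<1$ there is a covariance function $s\in\ell^q(\Z)$ with $V_d\asymp d^\beta$ for which every limit law has degree exactly $m(q,\beta)$.
\item[(c)] If $s\in\ell^p(\Z)$ and $V_d$ does not tend to infinity, then $V_d$ has a finite limit and every limit law has degree $p$.
\end{itemize}
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(1)] For $0<\beta<1$, the conditions $s\in\ell^q(\Z)$ and $V_d\asymp d^\beta$ imply $\cY_{n,d}\to\cZ_n$ if and only if
\[
\beta\geq\max\Big(1-\frac1q,\ 2-\frac pq\Big).
\]
For the class $\ell^{4/3}(\Z)$ used in \cite{NPu,NZ}, the critical growth is $d^{1/4}$, for every odd $p$. The bound of \cite{NPu} requires $V_d/\sqrt d\to\infty$.
\item[(2)] Under the Breuer--Major condition $s\in\ell^p(\Z)$ alone, no exponent $\beta<1$ is sufficient.
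\item[(3)] In the first case of \eqref{m} we have $m(q,\beta)\leq(p+1)/2$. Hence the largest degree jumps to $p$ across the curve $q(2-\beta)=p$.
\item[(4)] All entries of a limit have the same degree, by \eqref{entry} below. For $n\geq p$ the theorem therefore also holds for the tensor with its diagonal terms removed, as in \cite{NPu}.
\end{itemize}
\end{remark}

For $s\in\ell^1(\Z)$, parts (a) and (c) show that $\cY_{n,d}\to\cZ_n$ if and only if $V_d\to\infty$. This extends to arbitrary nonlinear functions of one row. It is an analogue of Ibragimov's theorem \cite{Ibr} that a linear process with diverging variance satisfies the central limit theorem.

\begin{corollary}\label{cor}
Let $s\in\ell^1(\Z)$. Let $\varphi$ be centered and square integrable for the standard Gaussian measure, and not almost everywhere equal to a linear function. Put $S_d=\sum_{k\leq d}\varphi(X_{1k})$. Then $S_d/\sqrt{\Var S_d}$ converges in law to $\N(0,1)$ if and only if $\Var S_d\to\infty$.
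\end{corollary}

The usual Malliavin--Stein estimates, as in \cite{BBNP,NP,NPu,NZ}, replace $s$ by $|s|$ in the fourfold sums that express the contraction norms. The diagonal terms alone then contribute $d/V_d^2$, so this method cannot go below $V_d\asymp\sqrt d$. Cancellations in odd chaoses are also an obstacle for Gaussian fields. Odd Hermite ranks larger than one are excluded from the spectral central limit theorem of Maini and Nourdin \cite{MN}, and the third chaos of Berry's model in dimensions two and three was settled only recently by Grotto \cite{Gro}. We have not found an earlier study of the limit laws under \eqref{degenerate} with $V_d\to\infty$. The alternative for $V_d$ in part (c) is classical \cite{Leo}.

Our proof reads the degree off the tensor norms that appear in Lata\l a's moment estimates \cite{Lat}; a different bound on the degree of limits of general Gaussian polynomials is in \cite[Theorem 1.4]{HMP}. Part (a) then follows from the inequalities of Young and H\"older. Most of the work is in part (b). There we build a spectral measure from arithmetic progressions of short intervals at every dyadic scale, placed so that different scales do not resonate.

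Two further sections complete the picture. In Theorem \ref{rate} we prove the Wasserstein bound $C(n^{2p-1}d^{q-1}/V_d^q)^{1/2}$ for $s\in\ell^q(\Z)$, $q\leq2$, with no condition on $r$. Theorem \ref{mixed} identifies the limit laws when $s\in\ell^{\min(2,p/2)}(\Z)$ and $V_d\to\infty$: they are Gaussian tensors whose covariance is driven by a weighted Wishart matrix. Theorem \ref{hermite} gives explicit limits of degree $p$, which are self-similar of index $H<1/2$.

\section{Preliminaries}\label{sec:prelim}

We use the notation of \cite{NP} for multiple integrals $I_a$, contractions $\otimes_a$ and the Malliavin derivative $D$. For a non-symmetric kernel $h$, $I_a(h)$ means $I_a(\sym h)$. The letters $c,C$ denote positive constants that do not depend on $d$ and may change from line to line.

We identify $\HH^{\otimes a}$ with $\HR^{\otimes a}\otimes\HS^{\otimes a}$; contractions then act on the two factors separately. Put $\rho_{\bj}=\sym(\rho_{j_1}\otimes\cdots\otimes\rho_{j_a})$. This tensor has norm at most one. It is not zero, because a product of nonzero linear forms is not zero. We have
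\begin{equation}\label{fd}
Y_{\bj}=I_p(\rho_{\bj}\otimes f_d),\qquad f_d=\frac1{\sqrt{V_d}}\sum_{k=1}^de_k^{\otimes p},\qquad\|f_d\|=1.
\end{equation}

Let $\mu$ be the symmetric probability measure on $\T$ with $s(k)=\int\e^{2\pi\ii kx}\mu(dx)$. The Dirichlet kernel $\Delta_d(x)=\sum_{k=1}^d\e^{2\pi\ii kx}$ satisfies
\begin{equation}\label{spectral}
V_d=\int_\T|\Delta_d|^2\,d\mu^{*p},\qquad
|\Delta_d(x)|=\Big|\frac{\sin\pi dx}{\sin\pi x}\Big|\leq\min\Big(d,\frac1{2\dist(x,\Z)}\Big).
\end{equation}
Since $s^p$ is summable, $\mu^{*p}$ has a continuous density. In particular $V_d>0$.

Let $h$ be a tensor of order $a$ and $\cP$ a partition of $\{1,\ldots,a\}$ into $|\cP|$ blocks. Define
\[
\|h\|_{\cP}=\sup\Big\langle h,\bigotimes_{B\in\cP}v_B\Big\rangle,
\]
where each $v_B$ ranges over the unit tensors of order $|B|$ and occupies the positions in $B$. For the partition with one block this is the Hilbert norm. For a partition with two blocks it is the operator norm of $h$ viewed as a matrix. Hence, for symmetric $h$ and $1\leq b<a$,
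\begin{equation}\label{twoblock}
\|h\otimes_bh\|\leq\|h\|\,\|h\|_{\{\{1,\ldots,b\},\{b+1,\ldots,a\}\}}.
\end{equation}
We also have
\begin{equation}\label{entry}
\|\rho_{\bj}\|_{\cP}\,\|f_d\|_{\cP}\leq\|\rho_{\bj}\otimes f_d\|_{\cP}\leq\|f_d\|_{\cP},\qquad\|\rho_{\bj}\|_{\cP}>0.
\end{equation}
The lower bound follows by testing against products. For the upper bound, $\rho_{\bj}$ is an average of tensor products of unit vectors, and tensoring $f_d$ with such a product does not change $\|\cdot\|_{\cP}$.

\begin{proposition}[Lata\l a \cite{Lat}, in the form of {\cite[Theorem 1.3]{AW}}]\label{latala}
Let $F=\sum_{a=1}^pI_a(h_a)$ with $h_a\in\HH^{\odot a}$. For all $t\geq2$,
\[
C_p^{-1}\|F\|_{L^t(\Omega)}\leq\sum_{a=1}^p\sum_{\cP}t^{|\cP|/2}\|h_a\|_{\cP}\leq C_p\|F\|_{L^t(\Omega)},
\]
where the inner sum runs over the partitions of $\{1,\ldots,a\}$.
\end{proposition}

The cited statement is finite-dimensional. It extends to $\HH$ by projection and hypercontractivity, since $C_p$ depends only on $p$. It shows that a polynomial $F$ whose highest nonzero chaos has order $m$ satisfies $\|F\|_{L^t}\asymp t^{m/2}$ for $t\geq2$. Thus $\deg F=m$ is determined by the law of $F$.

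\begin{proposition}[{\cite[Theorem 3.1]{HMP}}]\label{closed}
Suppose that a sequence of random vectors, with coordinates in the sum of the Wiener chaoses of order at most $p$, converges in law. Then the limit is the law of a vector of the same kind, built on an infinite standard Gaussian sequence.
\end{proposition}

These two results give the criterion that we use.

\begin{lemma}\label{degree}
Let $F_d=\sum_{a=1}^pI_a(h_{a,d})$, with symmetric kernels, have constant positive variance and converge in law to $F$. Then $\deg F\leq m$ if and only if $\|h_{a,d}\|_{\cP}\to0$ for all $a$ and all $\cP$ with $|\cP|>m$.
\end{lemma}

\begin{proof}
The degree of $F$ is defined by Proposition \ref{closed}, and all moments converge by hypercontractivity. Take any subsequence along which each bounded sequence $\|h_{a,d}\|_{\cP}$ has a limit $c_{a,\cP}$. Passing to the limit in Proposition \ref{latala} gives $\|F\|_{L^t}\asymp\sum t^{|\cP|/2}c_{a,\cP}$. Hence $\deg F=\max\{|\cP|:c_{a,\cP}>0\}$ for every such subsequence.
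\end{proof}

Finally, we recall three facts needed in Sections \ref{sec:rate} and \ref{sec:limits}. First, for $h,h'\in\HH^{\odot p}$, formula (6.2.3) of \cite{NP} yields
\begin{equation}\label{var}
\Var\langle DI_p(h),DI_p(h')\rangle\leq C_p\sum_{a=1}^{p-1}\|h\otimes_ah'\|^2.
\end{equation}
Second, consider a vector of multiple integrals of fixed orders. If its covariance converges and the nontrivial self-contractions of its kernels tend to zero, then it converges in law to a Gaussian vector \cite[Theorems 5.2.7 and 6.2.3]{NP}. Third, suppose that $\|h_d\|=1$ and $I_p(h_d)\to\N(0,p!)$ in law. By the optimal fourth moment theorem \cite{NP15}, the total variation distance is of the order of the larger of the absolute third and fourth cumulants. The third cumulant vanishes because $p$ is odd, so \cite[Lemma 5.2.4]{NP} gives
\begin{equation}\label{optimal}
d_{\rm TV}\big(I_p(h_d),\N(0,p!)\big)\asymp\sum_{a=1}^{p-1}\|h_d\otimes_ah_d\|^2.
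\end{equation}

\section{Proof of Theorem \ref{main}}\label{sec:proof}

By Lemma \ref{degree} and \eqref{entry}, the theorem is a statement about the norms $\|f_d\|_{\cP}$. The rows play no further role in this section. We start with the upper bound.

\begin{lemma}\label{upper}
Let $s\in\ell^q(\Z)$ with $q\geq1$. Let $\cP$ have $b\geq2$ blocks, of sizes $a_1,\ldots,a_b$, and put $\theta=\sum_i\min(1,a_i/q)$. Then
\begin{equation}\label{theta}
\theta\geq\min\Big(\frac pq,\ 1+\frac{b-1}q\Big)
\qquad\text{and}\qquad
V_d\|f_d\|_{\cP}^2=\begin{cases}O(1)&\text{if }\theta\geq2,\\ o(d^{2-\theta})&\text{if }\theta<2.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Write $\theta_i=\min(1,a_i/q)$. If $a_i\leq q$ for all $i$, then $\theta=p/q$. Otherwise one $\theta_i$ equals $1$ and the others are at least $1/q$. This proves the first claim.

Let $s_d(k)=s(k)\mathbf 1_{\{|k|<d\}}$. Given a unit tensor $v\in\HS^{\otimes a}$, put $u(k)=\langle v,e_k^{\otimes a}\rangle$ for $1\leq k\leq d$. For $x\in\R^d$ and $t\geq1$, the Cauchy--Schwarz inequality and Young's convolution inequality give
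\[
\Big|\sum_kx_ku(k)\Big|^2\leq\Big\|\sum_kx_ke_k^{\otimes a}\Big\|^2=\sum_{k,l}x_kx_ls_d(k-l)^a\leq\|s_d^a\|_{\ell^t}\|x\|^2_{\ell^{(2t)'}},
\]
where $(2t)'$ is the exponent conjugate to $2t$. By duality, $\|u\|_{\ell^{2t}}^2\leq\|s_d^a\|_{\ell^t}$.

Apply this to unit tensors $v_1,\ldots,v_b$ attached to the blocks of $\cP$, and note that $\sqrt{V_d}\langle f_d,\bigotimes_iv_i\rangle=\sum_k\prod_iu_i(k)$. By H\"older's inequality and the monotonicity of the $\ell^t$ norms,
\begin{equation}\label{holder}
V_d\|f_d\|_{\cP}^2\leq\prod_{i=1}^b\|s_d^{a_i}\|_{\ell^{t_i}}\qquad\text{whenever }t_i\geq1\text{ and }\sum_i\frac1{t_i}\geq2.
\end{equation}
Since $|s|\leq1$, we have $s^{a_i}\in\ell^{1/\theta_i}(\Z)$. If $\theta\geq2$, the choice $t_i=1/\theta_i$ concludes the proof.

If $\theta<2$, choose $1/t_i\in[\theta_i,1]$ with sum $2$, which is possible because $b\geq2$. H\"older's inequality gives $\|s_d^{a_i}\|_{\ell^{t_i}}=O(d^{1/t_i-\theta_i})$. For at least one $i$ we have $1/t_i>\theta_i$. For this $i$, treat the terms $|k|\leq M$ separately and apply H\"older's inequality to the rest. Letting $d\to\infty$ and then $M\to\infty$ improves $O$ to $o$. The product in \eqref{holder} is thus $o(d^{2-\theta})$.
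\end{proof}

We turn to the examples. We need, for each scale $j\geq1$, frequencies $a_{j,1},\ldots,a_{j,p}$ that add up to zero, while all other signed sums of $p$ frequencies stay away from the integers. Call a signed sum $\sum_{l=1}^p\sigma_la_{j_l,i_l}$, with $\sigma_l=\pm1$, \emph{resonant} if the signs $\sigma_l$ are all equal, the scales $j_l$ are all equal, and $(i_1,\ldots,i_p)$ is a permutation of $(1,\ldots,p)$. The following lemma adapts the digit construction of progression-free sets \cite{ET}. A prefix-free code makes the separation polynomial in $j$.

\begin{lemma}\label{frequencies}
There are real numbers $a_{j,i}$ ($j\geq1$, $1\leq i\leq p$) and constants $c\in(0,1)$, $A>0$ with the following properties, where $\varepsilon_j=cj^{-A}$. For every $j$, $\sum_ia_{j,i}=0$. Every non-resonant sum satisfies
\[
\dist\Big(\sum_{l=1}^p\sigma_la_{j_l,i_l},\Z\Big)\geq\max_l\varepsilon_{j_l}.
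\]
\end{lemma}

\begin{proof}
Choose $\alpha_1,\ldots,\alpha_{p-1}$ such that $1,\alpha_1,\ldots,\alpha_{p-1}$ are rationally independent, and let $\alpha_p=-\alpha_1-\cdots-\alpha_{p-1}$. A signed sum $\sum_{l}\sigma_l\alpha_{i_l}=\sum_in_i\alpha_i$ is an integer only if $n_1=\cdots=n_p$. In that case $pn_1=\sum_l\sigma_l$ is odd and at most $p$ in absolute value. So the signs are all equal and $(i_l)$ is a permutation. The finitely many other signed sums are at distance at least $\delta$ from $\Z$, for some $\delta\in(0,1/2]$.

Let $\omega^j$ be the binary word made of $\lfloor\log_2j\rfloor$ zeros followed by the binary expansion of $j$ (the Elias code). Its length is $L_j=2\lfloor\log_2j\rfloor+1$, and no word is a prefix of another. Put
\[
t_j=\sum_{h=1}^{L_j}\omega^j_h(2p)^{-h},\qquad
a_{j,i}=\alpha_i+\frac\delta{2p}t_j\ \ (i<p),\qquad
a_{j,p}=\alpha_p-(p-1)\frac\delta{2p}t_j.
\]
Then $\sum_ia_{j,i}=0$. Since $t_j\leq1/(2p-1)$, we have $|a_{j,i}-\alpha_i|\leq\delta/(4p)$. Hence a signed sum is at distance at least $3\delta/4$ from $\Z$, unless its signs are equal and $(i_l)$ is a permutation. In the latter case it equals, after reordering,
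\[
\pm\frac\delta{2p}\big(t_{j_1}+\cdots+t_{j_{p-1}}-(p-1)t_{j_p}\big),
\]
and its absolute value is at most $1/8$.

Suppose that the $j_l$ are not all equal, and let $h$ be the first position at which the words $\omega^{j_l}$ do not all agree. The prefix property gives $h\leq\min_lL_{j_l}$. In the bracket, the positions before $h$ cancel, and position $h$ contributes a nonzero integer multiple of $(2p)^{-h}$. The later positions contribute at most $\frac{p-1}{2p-1}(2p)^{-h}$. The bracket is therefore at least $\frac12(2p)^{-\min_lL_{j_l}}$ in absolute value. The lemma follows with $c=\delta/(8p^2)$ and $A=2\log_2(2p)$.
\end{proof}

\begin{proposition}\label{example}
Let $1\leq q\leq p$, $0<\beta<1$ and $0\leq\gamma_1\leq\cdots\leq\gamma_p\leq1$. Assume that
\begin{equation}\label{condition}
\eta:=2-\beta-\gamma_p-\frac1q\sum_{i=1}^p(1-\gamma_i)>0.
\end{equation}
Then there is a covariance function $s\in\ell^q(\Z)$ with $s(0)=1$ and $V_d\asymp d^\beta$ that has the following property. For all large $d$ there are subspaces $E_1,\ldots,E_p$ of $\HS$, with $\dim E_i\leq Cd^{\gamma_i}$, such that the projection of $f_d$ on $E_1\otimes\cdots\otimes E_p$ has norm at least $c$.
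\end{proposition}

\begin{proof}
\emph{Step 1: the spectral measure.} Let $N_j=2^j$, and choose $j_0$ such that $1/N_j\leq\varepsilon_j/(4p)$ for $j\geq j_0$. For such $j$ set
\[
K_{j,i}=\Big\lfloor\frac{\varepsilon_jN_j^{\gamma_i}}{4p}\Big\rfloor,\qquad M_{j,i}=2K_{j,i}+1,
\qquad\text{so that}\quad\frac{\varepsilon_jN_j^{\gamma_i}}{4p}\leq M_{j,i}\leq2N_j^{\gamma_i}.
\]
Fix a smooth probability density supported in $J=[\frac1{12p},\frac1{6p}]$. Take independent variables $T_i$ with this density and $U_i$ uniform on $\{-K_{j,i},\ldots,K_{j,i}\}$. Let $\nu_{j,i}$ be the law on $\T$ of
\[
a_{j,i}+(U_i+T_i)/N_j.
\]
Its support lies within $\varepsilon_j/(2p)$ of $a_{j,i}$. Define the weights $w_{j,i}=b_jN_j^{-(1-\gamma_i)/q}$, where $b_j>0$ is determined by
\begin{equation}\label{weights}
\prod_{i=1}^pw_{j,i}=M_{j,p}N_j^{\beta-2}.
\end{equation}
By \eqref{condition}, $b_j^p\leq2N_j^{-\eta}$. Thus $w_{j,i}\leq b_j$ decays geometrically in $j$, while $1/\varepsilon_j$ grows polynomially. Put
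\[
\mu=\kappa\sum_{j\geq j_0}\sum_{i=1}^pw_{j,i}(\nu_{j,i}+\check\nu_{j,i}),
\]
where $\check\nu$ is the image of $\nu$ under $x\mapsto-x$ and $\kappa$ makes $\mu$ a probability measure. Let $s$ be the sequence of Fourier coefficients of $\mu$.

\emph{Step 2: summability.} Dropping the indices $j,i$, we have
\[
|\widehat\nu(k)|=\big|\E\,\e^{2\pi\ii kT/N}\big|\cdot\big|\E\,\e^{2\pi\ii kU/N}\big|\leq1.
\]
The first factor is at most $C(1+k^2/N^2)^{-1}$. The second is $N$-periodic in $k$ and is at most $\min(1,N/(2M|k|))$ for $|k|\leq N/2$. Its sum over one period is therefore at most $CjN/M$. Consequently
\[
\|\widehat\nu_{j,i}\|_{\ell^q}^q\leq\|\widehat\nu_{j,i}\|_{\ell^1}\leq Cj\varepsilon_j^{-1}N_j^{1-\gamma_i},
\qquad\|s\|_{\ell^q}\leq C\sum_jb_j\,(j/\varepsilon_j)^{1/q}<\infty.
\]

\emph{Step 3: upper bound on $V_d$.} Expand $\mu^{*p}$ in \eqref{spectral} into terms indexed by $(\sigma_l,j_l,i_l)_{l\leq p}$. By Lemma \ref{frequencies}, a non-resonant term is supported at distance at least $\frac12\max_l\varepsilon_{j_l}$ from $\Z$. On its support, $|\Delta_d|\leq\prod_l\varepsilon_{j_l}^{-1}$. All non-resonant terms together thus contribute at most
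\[
\Big(2\kappa\sum_{j,i}w_{j,i}\varepsilon_j^{-2}\Big)^p<\infty.
\]
By \eqref{weights}, the resonant terms of scale $j$ contribute
\[
2\,p!\,\kappa^pM_{j,p}N_j^{\beta-2}\,\E\Big|\Delta_d\Big(\frac{\bar U+\bar T}{N_j}\Big)\Big|^2,
\qquad\bar U=\sum_iU_i,\quad\bar T=\sum_iT_i\in\Big[\frac1{12},\frac16\Big].
\]
Here $(1+|\bar U|)/12\leq|\bar U+\bar T|\leq N_j/2$, and $\P(\bar U=u)\leq1/M_{j,p}$ for all $u$. By \eqref{spectral}, the contribution is at most
\[
CN_j^{\beta-2}\sum_{u\in\Z}\min\Big(d^2,\frac{N_j^2}{(1+|u|)^2}\Big)\leq CN_j^{\beta-1}\min(d,N_j).
\]
Since $0<\beta<1$, summing over $j$ gives $V_d\leq Cd^\beta$.

\emph{Step 4: the subspaces.} Realize $\HS$ as the real space of $h\in L^2(\mu;\mathbb C)$ with $h(-x)=\overline{h(x)}$, and take $e_k(x)=\e^{2\pi\ii kx}$. The complexification of $\HS$ is $L^2(\mu;\mathbb C)$, and $\sqrt{V_d}f_d$ is the function $\Delta_d(x_1+\cdots+x_p)$.

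For $d\geq N_{j_0}$ choose $j$ with $d\leq N_j<2d$. For each $i$, the arcs
\[
J_{i,u}=a_{j,i}+(u+J)/N_j,\qquad|u|\leq K_{j,i},
\]
are disjoint and satisfy $\mu(J_{i,u})\geq\kappa w_{j,i}/M_{j,i}$. The complex span of the indicators of the arcs $\pm J_{i,u}$ is stable under $h\mapsto\overline{h(-\,\cdot)}$. It is therefore the complexification of a subspace $E_i\subset\HS$, and $\dim E_i\leq2M_{j,i}\leq Cd^{\gamma_i}$.

Consider the disjoint boxes $B=\prod_iJ_{i,u_i}$ with $\sum_iu_i=0$. On such a box, $x_1+\cdots+x_p$ lies in $[0,1/(6N_j)]$ modulo $1$, so that $\operatorname{Re}\Delta_d(x_1+\cdots+x_p)\geq d/2$. Let $\Pi$ be the projection on $E_1\otimes\cdots\otimes E_p$. Bessel's inequality for the normalized indicators of these boxes gives
\[
V_d\|\Pi f_d\|^2\geq\frac{d^2}4\sum_B\mu^{\otimes p}(B)\geq\frac{d^2}4\kappa^pM_{j,p}N_j^{\beta-2}\,\P(\bar U=0).
\]
The law of $\bar U$ is symmetric and unimodal, as a convolution of such laws, and it has at most $pM_{j,p}$ atoms. Hence $\P(\bar U=0)\geq1/(pM_{j,p})$, and $V_d\|\Pi f_d\|^2\geq cd^\beta$. Since $\|\Pi f_d\|\leq1$, this gives $V_d\geq cd^\beta$. Together with Step 3, it also gives $\|\Pi f_d\|\geq c$.
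\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) We may assume $q(2-\beta)\leq p$, since the degree never exceeds $p$. Let $\cP$ have more than $m(q,\beta)=\lceil q(1-\beta)\rceil$ blocks. The first part of \eqref{theta} gives $\theta\geq2-\beta$. By the second part, $\|f_d\|^2_{\cP}$ is either $O(1/V_d)$ or $o(d^\beta/V_d)$, so it tends to zero. Lemma \ref{degree} and \eqref{entry} give the claim.

(b) Write $m=m(q,\beta)$. If $q(2-\beta)>p$, take $\gamma_1=\cdots=\gamma_p=0$. Otherwise take $\gamma_i=0$ for $i<m$ and $\gamma_i=1$ for $i\geq m$. Condition \eqref{condition} reads $q(2-\beta)>p$ in the first case and $m-1<q(1-\beta)$ in the second, so it holds in both.

Let $s$ be given by Proposition \ref{example}. The spaces $E_1,\ldots,E_{m-1}$ have bounded dimension. Expanding $\Pi f_d$ in orthonormal bases of these spaces, we find unit vectors $v_i\in E_i$ such that the contraction of $f_d$ with $v_1\otimes\cdots\otimes v_{m-1}$ has norm at least $c$. Thus $\|f_d\|_{\cP}\geq c$ for all large $d$, where
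\[
\cP=\big\{\{1\},\ldots,\{m-1\},\{m,\ldots,p\}\big\}
\]
has $m$ blocks. By Lemma \ref{degree} and \eqref{entry}, every limit law has degree at least $m$. By (a), its degree is exactly $m$.

(c) Let $g_p$ be the density of $\mu^{*p}$ and let $v=\frac12\int_\T g_p(x)\sin^{-2}(\pi x)\,dx\in(0,\infty]$. By \eqref{spectral},
\[
V_d=\int_\T\frac{1-\cos2\pi dx}{2\sin^2\pi x}\,g_p(x)\,dx.
\]
If $v<\infty$, the Riemann--Lebesgue lemma gives $V_d\to v$. If $v=\infty$, the same lemma applied outside small neighborhoods of $0$ gives $V_d\to\infty$. Under the hypothesis of (c) we thus have $v<\infty$, and \eqref{degenerate} holds. Since $s$ is even and $s(0)=1$, \eqref{degenerate} implies
\begin{equation}\label{half}
\Big\langle\sum_{k=1}^de_k^{\otimes p},e_1^{\otimes p}\Big\rangle=\sum_{k=0}^{d-1}s(k)^p\longrightarrow\frac12.
\end{equation}
So $\liminf\|f_d\|_{\cP}>0$ for the partition into singletons, and every limit law has degree $p$.
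\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Write $\varphi=\sum_{a\geq1}c_aH_a$ and $\sigma_a=\sum_ks(k)^a\geq0$. If $c_a\sigma_a\neq0$ for some $a$, both statements hold by the Breuer--Major theorem. Suppose that $c_a\sigma_a=0$ for all $a$.

For even $a$ we have $\sigma_a\geq1$. Moreover $|s(k)|<1$ for $k\neq0$, since $|s|$ would otherwise be periodic. Hence $\sigma_a\to1$ by dominated convergence. It follows that $\varphi$ is an odd polynomial, of some degree $p\geq3$ for which \eqref{degenerate} holds.

Put $v_d=\Var S_d$. The kernels of $S_d/\sqrt{v_d}$ are $c_av_d^{-1/2}\sum_{k\leq d}(\rho_1\otimes e_k)^{\otimes a}$. By \eqref{holder} with all $t_i=1$, their norms $\|\cdot\|_{\cP}$ are $O(v_d^{-1/2})$ whenever $|\cP|\geq2$. If $v_d\to\infty$, Lemma \ref{degree} shows that every subsequential limit has degree one, and so is $\N(0,1)$. If $v_d$ is bounded along a subsequence, then \eqref{half} and Lemma \ref{degree} produce a subsequential limit of degree $p$, which is not Gaussian.
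\end{proof}

\section{Rates of Gaussian approximation}\label{sec:rate}

We now allow $n$ to grow with $d$. The Wasserstein distance $d_{\rm Wass}(\cY,\cZ)$ is the supremum of $\E g(\cY)-\E g(\cZ)$ over the functions $g$ that are $1$-Lipschitz for the Euclidean norm of $\R^{n^p}$. For $1\leq q\leq2$, the role of the sample size is played by
\[
d_*=d\,(V_d/d)^q.
\]

\begin{theorem}\label{rate}
Let $p\geq3$ be odd and $1\leq q\leq2$.
\begin{itemize}
\item[(a)] For every $s\in\ell^q(\Z)$, every $r$ and all $n,d\geq1$,
\[
d_{\rm Wass}(\cY_{n,d},\cZ_n)\leq C_p\|s\|_{\ell^q}^{3q/2}\sqrt{\frac{n^{2p-1}}{d_*}}.
\]
\item[(b)] If $s\in\ell^q(\Z)$ and $d_*\to\infty$, then $d_{\rm TV}(\cY_{1,d},\cZ_1)=O(1/d_*)$.
\item[(c)] For every $\beta\in(1-1/q,1)$ and $\epsilon>0$, there is a covariance function $s\in\ell^q(\Z)$ with $V_d\asymp d^\beta$ such that $d_{\rm TV}(\cY_{1,d},\cZ_1)\geq cd^{-\epsilon}/d_*$ for all large $d$.
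\end{itemize}
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(1)] In our normalization, \cite[Theorem 4.1]{NPu} gives $C(n^{2p-1}d/V_d^2)^{1/2}$ for the off-diagonal entries, when $s\in\ell^{4/3}(\Z)$ and $\|r\|_{\ell^1}$ is close enough to $1$. Part (a) replaces $d/V_d^2$ by $d^{1/3}/V_d^{4/3}$, keeps the diagonal entries, and needs no condition on $r$.
\item[(2)] Parts (b) and (c) show that $d_*$ is the right quantity for $n=1$, up to a factor $d^\epsilon$. We do not claim that the power of $n$ in (a) is optimal. It is the one found in \cite{NZ,Mik,NPu}. For independent $X_{jk}$ and odd $p$, De and Kunisky \cite{DK} have shown that the off-diagonal entries are asymptotically Gaussian as soon as $n^p/d\to0$.
\end{itemize}
\end{remark}

The next lemma uses positive definiteness to keep the cancellations in $V_d$.

\begin{lemma}\label{contraction}
Let $1\leq q\leq2$ and $S=\|s\|_{\ell^q}^q<\infty$. Then $\|f_d\otimes_af_d\|^2\leq3S^3/d_*$ for $1\leq a\leq p-1$.
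\end{lemma}

\begin{proof}
The $d\times d$ matrices $A=(s(k-l)^a)$ and $B=(s(k-l)^{p-a})$ are positive semidefinite, and so is $M=B^{1/2}AB^{1/2}$. We have
\[
\tr M=V_d,\qquad\|M\|^2_{\rm HS}=\tr(ABAB)=V_d^2\|f_d\otimes_af_d\|^2.
\]
By the symmetry between $a$ and $p-a$, we may assume $p-a\geq2$. Then $\|B\|_{\rm op}\leq\sum_k|s(k)|^{p-a}\leq S$.

Put $\tau=V_d/d$ and write $A=A'+A''$, where $A'$ keeps the entries with $|s(k-l)|>\tau$. Then $\|A'\|_{\rm op}\leq S\tau^{1-q}$ and $\|A''\|_{\rm HS}^2\leq Sd\tau^{2-q}$. Since $M$ is positive semidefinite,
\[
\|M\|_{\rm HS}^2=\tr(MB^{1/2}A'B^{1/2})+\tr(MB^{1/2}A''B^{1/2})\leq SV_d\|A'\|_{\rm op}+S\|M\|_{\rm HS}\|A''\|_{\rm HS}.
\]
Using $2xy\leq x^2+y^2$ and $S\geq1$, we obtain
\[
\|M\|^2_{\rm HS}\leq2S^2V_d\tau^{1-q}+S^3d\tau^{2-q}\leq3S^3V_d^{2-q}d^{q-1}=3S^3V_d^2/d_*.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
(a) Let $\HR_n$ be the span of $\rho_1,\ldots,\rho_n$, and let $(\psi_b)$ be a basis of $\HR_n^{\odot p}$ that is orthonormal in $\HR_n^{\otimes p}$. The vector $F$ with coordinates $F_b=I_p(\psi_b\otimes f_d)/\sqrt{p!}$ has identity covariance, and $\cY_{n,d}=LF$ for a deterministic matrix $L$. We may take $\cZ_n=LZ$, with $Z$ standard Gaussian and independent of $X$.

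We use the standard Gaussian interpolation, keeping $L$ inside the norm so that no covariance matrix has to be inverted. Put $\Gamma_{bb'}=p^{-1}\langle DF_b,DF_{b'}\rangle$ and $F^t=\sqrt tF+\sqrt{1-t}Z$. Let $g$ be smooth and $1$-Lipschitz, with bounded second derivatives. Integration by parts in $X$ and in $Z$ gives
\[
\frac d{dt}\E g(LF^t)=\frac12\E\big\langle\Gamma-I,\operatorname{Hess}(g\circ L)(F^t)\big\rangle
=\frac{\E\big\langle L(\Gamma-I)Z,\nabla g(LF^t)\big\rangle}{2\sqrt{1-t}}.
\]
Integrate over $t\in(0,1)$ and approximate Lipschitz functions by smooth ones. Together with \eqref{var}, this yields
\begin{align*}
d_{\rm Wass}(\cY_{n,d},\cZ_n)^2&\leq\E\|L(\Gamma-I)\|^2_{\rm HS}=\sum_{\bj,b}\Var\big(p^{-1}\langle DY_{\bj},DF_b\rangle\big)\\
&\leq C_p\sum_{a=1}^{p-1}\|f_d\otimes_af_d\|^2\sum_{\bj,b}\|\rho_{\bj}\otimes_a\psi_b\|^2.
\end{align*}
The linear map $\psi\mapsto\rho_{\bj}\otimes_a\psi$ on $\HR_n^{\otimes p}$ has squared Hilbert--Schmidt norm $(\dim\HR_n)^{p-a}\|\rho_{\bj}\|^2\leq n^{p-1}$. The last sum is therefore at most $n^{2p-1}$, and Lemma \ref{contraction} proves (a).

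(b) By (a), $\cY_{1,d}\to\cZ_1$ in law. Now combine \eqref{optimal} with Lemma \ref{contraction}.

(c) Put $\gamma_*=1-q(1-\beta)\in(0,1)$ and $\gamma=\min(1,\gamma_*+\epsilon)$. Apply Proposition \ref{example} with $\gamma_1=\gamma$ and $\gamma_2=\cdots=\gamma_p=1$; condition \eqref{condition} reads $\gamma>\gamma_*$. Then $d_*\asymp d^{\gamma_*}\to\infty$, so \eqref{optimal} applies. View $K=f_d\otimes_{p-1}f_d$ as an operator on $\HS$, and let $\Pi_1$ be the projection on $E_1$. Then
\[
c\leq\|(\Pi_1\otimes I^{\otimes(p-1)})f_d\|^2=\tr(\Pi_1K)\leq\sqrt{\dim E_1}\,\|K\|_{\rm HS}.
\]
Hence $\|f_d\otimes_{p-1}f_d\|^2\geq cd^{-\gamma}\geq cd^{-\epsilon}/d_*$, which proves (c).
\end{proof}

\section{Non-Gaussian limits}\label{sec:limits}

We finish by describing limits of degree two and of degree $p$, for fixed $n$ and arbitrary $r$. For $h\in\HS^{\otimes a}$, let $\cI(h)$ be the random $a$-tensor with entries
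\[
\cI(h)_{\bj}=I_a\big((\rho_{j_1}\otimes\cdots\otimes\rho_{j_a})\otimes h\big),\qquad\bj\in\{1,\ldots,n\}^a.
\]
Then $\cY_{n,d}=\cI(f_d)$, $\cI(\sym h)=\sym\cI(h)$ and $\E\|\cI(h)\|^2\leq a!\,n^a\|h\|^2$.

The operator $f_d\otimes_{p-1}f_d$ is positive semidefinite with trace one. Let $\lambda_1(d)\geq\lambda_2(d)\geq\cdots$ be its eigenvalues, completed by zeros. The nonzero ones are those of the matrix product $V_d^{-1}(s(k-l))_{k,l\leq d}\,(s(k-l)^{p-1})_{k,l\leq d}$. Every sequence of values of $d$ tending to infinity has a subsequence along which all $\lambda_l(d)$ converge. The next theorem therefore describes every limit law under its hypotheses, which allow any $s\in\ell^{4/3}(\Z)$ with $V_d\to\infty$.

\begin{theorem}\label{mixed}
Let $p\geq3$ be odd, $s\in\ell^{\min(2,p/2)}(\Z)$ and $V_d\to\infty$. Suppose that $\lambda_l(d)\to c_l$ for every $l\geq1$ along a subsequence. Then $c_0:=1-p\sum_{l\geq1}c_l\geq0$, and along this subsequence
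\begin{equation}\label{mixture}
\cY_{n,d}\ \xrightarrow{\ \rm law\ }\ \sqrt{c_0}\,\cZ_n+p\sum_{l\geq1}\sqrt{c_l}\,\sym(\xi_l\otimes\zeta_l).
\end{equation}
Here $\cZ_n$, the vectors $\xi_l$ and the $(p-1)$-tensors $\zeta_l$ are independent, centered and Gaussian. The covariance of $\xi_l$ is $r(j-j')$, and that of $\zeta_l$ is $(p-1)!\langle\rho_{\bj},\rho_{\bj'}\rangle$.
\end{theorem}

For the second result, fix $\alpha\in(1/p,2/p)$ and put $H=1-p\alpha/2\in(0,1/2)$ and $\eta=1/(2p^2)$. Define
\begin{equation}\label{onesided}
s(k)=\alpha\eta^{-\alpha}\int_0^\eta\cos\Big(2\pi k\Big(\frac1p+x\Big)\Big)x^{\alpha-1}\,dx.
\end{equation}
Its spectral density has one-sided singularities at $\pm1/p$. In this example we take for $\HS$ the space of $h\in L^2(\R,|x|^{\alpha-1}dx)$ with $h(-x)=\overline{h(x)}$. For $t\geq0$ let
\[
h_t(x_1,\ldots,x_p)=\frac{\e^{2\pi\ii t(x_1+\cdots+x_p)}-1}{2\pi\ii(x_1+\cdots+x_p)}\,\mathbf 1_{\{x_1,\ldots,x_p\text{ have the same sign}\}}.
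\]

\begin{theorem}\label{hermite}
Let $p\geq3$ be odd and let $s$ be given by \eqref{onesided}. Then $s(k)=O(|k|^{-\alpha})$, so that $s\in\ell^p(\Z)$, and $V_d\sim cd^{2H}$ for some $c>0$. Moreover $h_t\in\HS^{\odot p}$ and, in the sense of finite-dimensional distributions,
\[
\bigg(\frac1{\sqrt{V_d}}\sum_{k\leq dt}{:}X_{j_1k}\cdots X_{j_pk}{:}\bigg)_{\bj,\ t\geq0}\ \longrightarrow\ \bigg(\frac{\cI(h_t)}{\|h_1\|}\bigg)_{t\geq0}.
\]
The limit lies in the $p$th Wiener chaos, is $H$-self-similar and has stationary increments.
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(1)] Given $(\xi_l)$, the limit in \eqref{mixture} is Gaussian, and its covariance depends on $(\xi_l)$ only through the weighted Wishart matrix $\sum_lc_l\xi_l\xi_l^T$. Since $\sqrt{\lambda_1(d)}$ is a two-block norm of $f_d$, Lemma \ref{degree} shows that the limit is Gaussian if and only if $c_1=0$. Gaussian mixtures arise as limits in a fixed chaos in a different setting in \cite{BN}. Our proof extracts the influential directions of the kernel, as is done in \cite{HMP}.
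\item[(2)] Without the restriction on signs, $h_t$ is the kernel of the Hermite process \cite{DM}, which is square integrable only for $H>1/2$. Spectral singularities away from the origin were considered by Rosenblatt \cite{Ros}. Non-Gaussian limits with $H<1/2$ were obtained in \cite{Maj,BT} for filtered functionals, which depend on infinitely many variables. In Theorem \ref{hermite} each summand depends on one column only.
\end{itemize}
\end{remark}

\begin{proof}[Proof of Theorem \ref{mixed}]
We work along the subsequence and write $f=f_d$. Let $\delta$ be the largest norm $\|f\|_{\cP}$ over the partitions that have at least three blocks, or two blocks both of size at least two. With $q=\min(2,p/2)$, all these partitions have $\theta\geq2$. So $\delta\to0$ by Lemma \ref{upper}. Choose integers $L=L(d)\to\infty$ so slowly that
\[
L\delta\to0\qquad\text{and}\qquad\sum_{l\leq L}|\lambda_l(d)-c_l|\to0.
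\]
Let $u_1,\ldots,u_L$ be orthonormal eigenvectors for $\lambda_1(d),\ldots,\lambda_L(d)$. The tensors $\phi_l=f\otimes_1u_l$ satisfy $\langle\phi_l,\phi_{l'}\rangle=\lambda_l(d)\mathbf 1_{\{l=l'\}}$. Let $P$ be the projection on the span of the $u_l$ and let $Q=I-P$. Write $P_i,Q_i$ for their actions on the $i$th factor of $\HS^{\otimes p}$. For $i\neq i'$,
\begin{equation}\label{PP}
\|P_iP_{i'}f\|^2=\sum_{l,l'\leq L}\|f\otimes_2(u_l\otimes u_{l'})\|^2\leq L^2\delta^2\to0.
\end{equation}
Put $g_0=Q^{\otimes p}f$ and $g_l=Q^{\otimes(p-1)}\phi_l$. Expand $f=\prod_i(P_i+Q_i)f$ into orthogonal terms. By \eqref{PP}, the terms containing two or more $P_i$ are negligible. Hence
\begin{equation}\label{decomp}
\Big\|f-g_0-p\sum_{l=1}^L\sym(u_l\otimes g_l)\Big\|\to0,\qquad\|g_0\|^2+p\sum_{l=1}^L\|g_l\|^2\to1.
\end{equation}
Again by \eqref{PP},
\[
\sum_{l=1}^L\big(\lambda_l(d)-\|g_l\|^2\big)=\sum_{l=1}^L\|\phi_l-g_l\|^2=\|P_1(I-Q_2\cdots Q_p)f\|^2\to0.
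\]
It follows that $\langle g_l,g_{l'}\rangle\to c_l\mathbf 1_{\{l=l'\}}$ for $l,l'\geq1$ and that $\sum_{l=1}^L\big|\|g_l\|^2-c_l\big|\to0$. By \eqref{decomp}, $\|g_0\|^2\to c_0$, so $c_0\geq0$.

For $l\geq1$, each two-block norm of $g_l$ is at most a three-block norm of $f$, and so at most $\delta$. A two-block norm of $g_0$ is at most $\delta$ if both blocks have size at least two. Otherwise it is at most $\sqrt{\lambda_{L+1}(d)}\leq L^{-1/2}$. By \eqref{twoblock}, all nontrivial self-contractions of these kernels tend to zero. The orders $p$, $1$ and $p-1$ are distinct, so the corresponding integrals are uncorrelated. For every fixed $L'$ we therefore have
\[
\big(\cI(g_0),(\cI(u_l),\cI(g_l))_{1\leq l\leq L'}\big)\ \xrightarrow{\ \rm law\ }\ \big(\sqrt{c_0}\,\cZ_n,(\xi_l,\sqrt{c_l}\,\zeta_l)_{1\leq l\leq L'}\big).
\]
Since $g_l\otimes_1u_l=0$, the product formula gives $\cI(u_l\otimes g_l)=\cI(u_l)\otimes\cI(g_l)$. Finally,
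\[
\Big\|\sum_{L'<l\leq L}u_l\otimes g_l\Big\|^2=\sum_{L'<l\leq L}\|g_l\|^2\leq\sum_{l>L'}c_l+o(1),
\]
and the series in \eqref{mixture} converges in $L^2(\Omega)$. Apply $\cI$ to \eqref{decomp}, let $d\to\infty$ and then let $L'\to\infty$. This proves \eqref{mixture}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hermite}]
Since $0<\alpha<1$, the integrals $\int_0^R\e^{2\pi\ii y}y^{\alpha-1}dy$ are bounded in $R$. This gives $s(k)=O(|k|^{-\alpha})$. Put $\kappa^2=\alpha\eta^{-\alpha}/2$. For each $d$, the functions
\[
e_k(x)=\kappa d^{-\alpha/2}\exp\Big(2\pi\ii k\Big(\frac{\sgn x}p+\frac xd\Big)\Big)\mathbf 1_{\{|x|<\eta d\}}
\]
belong to $\HS$ and satisfy $\langle e_k,e_l\rangle=s(k-l)$. We may therefore use them to realize the law of $(X_{jk})$. With $y=x_1+\cdots+x_p$,
\begin{equation}\label{kernel}
d^{-H}\sum_{k\leq dt}e_k^{\otimes p}(x)=\frac{\kappa^p}d\,\Delta_{\lfloor dt\rfloor}\Big(\frac1p\sum_i\sgn x_i+\frac yd\Big)\mathbf 1_{\{\max_i|x_i|<\eta d\}}.
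\end{equation}
On the support of this function, $|y|/d\leq1/(2p)$.

Suppose that the signs of the $x_i$ are not all equal. Then $\sum_i\sgn x_i$ is odd and smaller than $p$ in absolute value. So the argument of the Dirichlet kernel is at distance at least $1/(2p)$ from $\Z$. By \eqref{spectral}, this region contributes $O(d^{p\alpha-2})=o(1)$ to the squared norm of \eqref{kernel}.

Where the signs are equal, \eqref{kernel} converges pointwise to $\kappa^ph_t$ and is bounded by $\kappa^p\min(t,1/|y|)$. Since $0<p\alpha<2$,
\[
\int_{\R_+^p}\min(t,1/y)^2\prod_ix_i^{\alpha-1}\,dx=\frac{\Gamma(\alpha)^p}{\Gamma(p\alpha)}\int_0^\infty\min(t,1/y)^2y^{p\alpha-1}\,dy<\infty.
\]
By dominated convergence, \eqref{kernel} tends to $\kappa^ph_t$ in $\HS^{\otimes p}$. Taking norms at $t=1$ gives $V_d\sim\kappa^{2p}\|h_1\|^2d^{2H}$. Applying $\cI$ gives the convergence of the finite-dimensional distributions. Finally, the limit is $H$-self-similar with stationary increments, because it is the limit of the partial sums of a stationary sequence normalized by a multiple of $d^H$.
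\end{proof}

\end{document}
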